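# HOW MUCH FAVORABLE CURVATURE STRUCTURE CAN BE FOUND: A SQUARE LAW FOR THE BASES OF MATRIX OPTIMIZERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Matrix optimizers rotate the rows and columns of a gradient before rescaling its coordinates. Recent measurements tie their success to how diagonal the Gauss–Newton curvature becomes after this rotation. We ask what a rotation rule can promise: if some rotation reaches a diagonal Frobenius norm ratio of $\tau$, what ratio can be reached in polynomial time? For arbitrary curvature, the answer is of order $\tau^2$, independently of the dimension. We prove that (i) Gram-based rules such as SOAP's have no dimension-free guarantee; (ii) a randomized polynomial-time algorithm reaches $\tau^2/3-\varepsilon$ for every fixed $\varepsilon>0$; and (iii) exceeding $2\tau^2+\varepsilon$ is NP-hard for $\tau<1/2$. If the rotations may be overcomplete, the algorithm reaches $\tau^2-\varepsilon$. Under the Unique Games Conjecture, this value is optimal, including its constant, for every $\tau<1/\sqrt2$. The difficulty lies in coordinating the two sides, since rotating one side loses only a constant factor.

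## 1 INTRODUCTION

Muon (Jordan et al., 2024) and SOAP (Vyas et al., 2025) update a vectorized $m\times n$ weight matrix by

$$w^+=w-\eta\,(V\otimes U)\,D\,(V\otimes U)^\top g, \tag{1}$$

where $U,V$ are orthogonal and $D$ is diagonal. Anonymous (2027) scores the product basis $V\otimes U$ by the ratio $\rho_{\rm diag}$: the Frobenius norm of the diagonal of the rotated Gauss–Newton (GN) matrix, divided by the norm of the whole matrix. In their experiments, optimizers with higher scores generally train better.

It is then natural to design the basis by maximizing this score. Over all orthogonal bases, an eigendecomposition solves the problem. Update (1), however, only has access to product bases. If the curvature is a single Kronecker product, the eigenbases of its two factors still suffice. For general curvature, we know of no earlier guarantee relative to the best product basis. Our answer is the following:

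> Of the diagonal concentration available to a matrix optimizer, polynomial-time computation can always recover a constant multiple of its square. In the worst case it can recover no more.

This answer rests on four results.

1. **Gram-based rules can miss almost all of the concentration.** They can return a ratio of $O(n^{-1/2})$ when the best product basis has ratio $1-O(1/n)$ (Proposition 1).
2. **One side can be optimized within a constant factor.** We solve a relaxation over overcomplete frames to any fixed accuracy and round it to an orthogonal basis (Theorems 1 and 2).
3. **Two sides can be optimized up to a square.** We construct one left frame that performs well against every right frame, and then choose the right frame (Theorem 3).
4. **The square cannot be improved.** We prove matching hardness for GN matrices of explicit classification problems (Theorem 4).

Table 1: Ratios under the promise that some product basis has ratio at least $\tau$, up to any fixed additive $\varepsilon>0$. UGC denotes the Unique Games Conjecture.

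| Output | Reached in polynomial time | NP-hard to exceed ($\tau<1/2$) | NP-hard to exceed under UGC ($\tau<1/\sqrt2$) |
|---|---|---|---|
| Orthogonal bases | $\tau^2/3$ | $2\tau^2$ | $\tau^2$ |
| Overcomplete frames | $\tau^2$ | $2\tau^2$ | $\tau^2$ |

## 2 RELATED WORK

**Basis choice in matrix optimizers.** Existing rules take their bases from Kronecker factors (George et al., 2018), gradient Gram matrices (Vyas et al., 2025), gradient SVDs (Nguyen et al., 2025), or a Kullback–Leibler fit (Lin et al., 2026). Anonymous (2027) compares the SVD basis with a random basis under exact Kronecker structure. That work also gives conditions, involving aligned histories or Gaussian inputs, for improvement over the ambient basis. The nearest Kronecker product can be computed by an SVD (Van Loan & Pitsianis, 1993; Morwani et al., 2025). We compete with the best product basis and assume only that the curvature is positive semidefinite.

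**Joint diagonalization and tensor decomposition.** With $V$ fixed, choosing $U$ is an approximate joint diagonalization problem (Cardoso & Souloumiac, 1996). For $K$ matrices of order $m$, He & Kressner (2024) bound the off-diagonal norm within a factor $O(m^{3.5}K)$ of the optimum. Schramm & Steurer (2017) recover orthonormal components of a four-tensor under error of small constant spectral norm. These guarantees concern inputs close to an exactly decomposable one. Ours remain informative when even the best basis leaves most of the mass off the diagonal, and they address two coupled bases.

**Product bases in quantum information.** The squared Frobenius distance from a bipartite state to the states that are diagonal in a product basis is called two-sided geometric discord (Dakić et al., 2010; Shi et al., 2011). Our objective is a normalized real counterpart. Huang (2014) proves NP-completeness for the entropic version of discord. We are not aware of an earlier approximation threshold for the geometric version.

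## 3 THE BEST BASIS AVAILABLE TO A MATRIX OPTIMIZER

### 3.1 PRELIMINARIES

**Notation.** Let $m,n\ge2$ and $d=mn$. Let $H\ne0$ be the positive semidefinite GN block acting on $\mathbb R^n\otimes\mathbb R^m$. Matrices carry the Frobenius inner product, and $|\cdot|$ is the Euclidean norm. Following Anonymous (2027), write

$$\rho_{\rm diag}(H^Q)=\frac{\|\mathrm{Diag}(Q^\top HQ)\|_F}{\|H\|_F}.$$

We call $H$ *realizable* if it is given as a sum $\sum_t h_th_t^\top\otimes c_tc_t^\top$. Up to scale, this is the GN matrix at $W=0$ of the two-class cross-entropy loss with logits $(c_t^\top Wh_t,0)$.

**Computation.** Algorithms receive $H$ explicitly, which costs $d$ GN-vector products. They are randomized and succeed with probability at least $0.99$. Repeating a run and keeping the best output amplifies this probability. We describe convex programs and eigendecompositions as exact; inverse-polynomial numerical errors are absorbed in $\varepsilon$.

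### 3.2 PRODUCT BASES AND PRODUCT FRAMES

A *frame* of $\mathbb R^m$ is a finite family $\Phi$ of nonzero vectors with $\sum_{\phi\in\Phi}\phi\phi^\top=I$. Orthogonal bases are frames. Update (1) remains meaningful when the columns of $U$ and $V$ form frames, and it still reduces to gradient descent at $D=I$.

**Definition 1 (Available diagonal concentration).** For frames $\Phi$ of $\mathbb R^m$ and $\Psi$ of $\mathbb R^n$, set

$$\rho(H;\Phi,\Psi)^2=\frac1{\|H\|_F^2}\sum_{\phi\in\Phi}\sum_{\psi\in\Psi}\frac{\big[(\psi\otimes\phi)^\top H(\psi\otimes\phi)\big]^2}{|\phi|^2|\psi|^2}.$$

For orthogonal bases, $\rho(H;U,V)=\rho_{\rm diag}(H^{V\otimes U})$. Let $\rho_\star(H)$ be the maximum over orthogonal bases and $\rho_{\rm fr}(H)$ the maximum over frames.

Each frame defines a self-adjoint operator on matrices,

$$\mathsf E_\Phi(X)=\sum_{\phi\in\Phi}\frac{\phi^\top X\phi}{|\phi|^2}\,\phi\phi^\top .$$

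It satisfies $0\preceq\mathsf E_\Phi\preceq\mathrm{id}$, because $0\le\langle X,\mathsf E_\Phi X\rangle\le\sum_\phi|X\phi|^2=\|X\|_F^2$. These operators form a convex set, since the frame $\sqrt{1-s}\,\Phi\cup\sqrt s\,\Phi'$ has operator $(1-s)\mathsf E_\Phi+s\mathsf E_{\Phi'}$. The set is compact by Carathéodory's theorem.

Put $\mathsf L_\Phi=\mathrm{id}\otimes\mathsf E_\Phi$ and $\mathsf R_\Psi=\mathsf E_\Psi\otimes\mathrm{id}$. Every $\mathsf L_\Phi$ commutes with every $\mathsf R_\Psi$, and

$$\rho(H;\Phi,\Psi)^2=\langle H,\mathsf L_\Phi\mathsf R_\Psi H\rangle/\|H\|_F^2. \tag{2}$$

**Theorem 1 (Rounding frames to bases).** Given $H\succeq0$ and frames $\Phi,\Psi$, one can sample in polynomial time an orthogonal $U$ with

$$\mathbb E\,\rho(H;U,\Psi)^2\ge\tfrac13\,\rho(H;\Phi,\Psi)^2.$$

The same holds on the right. Consequently, $\rho_\star(H)\le\rho_{\rm fr}(H)\le3\rho_\star(H)$.

### 3.3 GRAM-BASED RULES CAN MISS THE AVAILABLE CONCENTRATION

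Let $G$ be a random gradient matrix with $\mathbb E[\mathrm{vec}(G)\mathrm{vec}(G)^\top]=H$. A *Gram rule* starts from $A=B=I$ and applies, up to positive scaling, the updates

$$B\leftarrow\mathbb E[GA^sG^\top],\qquad A\leftarrow\mathbb E[G^\top B^sG].$$

After one or more rounds it returns the eigenbases of $B$ and $A$. The choice $s=0$ gives population SOAP. The choice $s=1$ gives power iteration for the nearest Kronecker product, and $s=-1$ gives the Kullback–Leibler fixed-point iteration.

**Proposition 1.** Whenever $m=n$ is a power of two, there is a realizable $H\succ0$ with $\rho_\star(H)^2\ge1-16/n$ on which every Gram rule returns a ratio of at most $5/\sqrt n$.

Appendix B contains all proofs.

## 4 THEORETICAL OBSERVATIONS

### 4.1 ONE-SIDED ROTATION LOSES ONLY A CONSTANT FACTOR

**Theorem 2 (One-sided optimization).** Given $X\in\mathbb R^{d\times d}$ with $\|X\|_F\le1$ and $\varepsilon\in(0,1)$, one can find in time $d^{O(1/\varepsilon^2)}$ a frame $\Phi$ with

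$$\langle X,\mathsf L_\Phi X\rangle\ge\max_{\Phi'}\langle X,\mathsf L_{\Phi'}X\rangle-\varepsilon .$$

The same holds on the right.

A direction $u$ enters this objective only through the values $u^\top A_ku$, where the $A_k$ are the blocks of $X$. The vector of these values ranges over a set of small Gaussian width. It can therefore be guessed with polynomially many trials, after which a semidefinite program assembles the frame.

For a fixed orthogonal $V$, apply Theorem 2 to $X=\mathsf R_VH/\|H\|_F$ and round with Theorem 1. This gives an orthogonal $U$ whose ratio is within a factor $\sqrt3$ of the best, up to an additive error. The case $V=I$ is the one-sided rotation that Anonymous (2027) examines for embeddings and the LM head.

**Observation 1:** When only one side is rotated, a constant fraction of the available concentration can always be found.

### 4.2 TWO-SIDED ROTATION RECOVERS THE SQUARE

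With both sides free, a left basis may capture a part of $H$ that no right basis can use. We therefore spread the left frame over all parts of $H$ that any left frame can capture. This is done by minimizing the convex function $\mathsf L\mapsto\langle H,(\lambda+\mathsf L)^{-1}H\rangle$.

**Algorithm 1** Two-sided frame selection

*Input:* $H$ with $\|H\|_F=1$, and an accuracy $\xi$ with $1/\xi$ an integer.

For each $\tau\in\{\xi,2\xi,\dots,1\}$, set $\lambda=\tau^2$, let $\Phi$ be the ambient basis, and proceed as follows.

1. Compute $X=\lambda(\lambda+\mathsf L_\Phi)^{-1}H$. Apply Theorem 2 to $X$ with accuracy $\xi$ to obtain $\Phi'$.
2. If $\langle X,(\mathsf L_{\Phi'}-\mathsf L_\Phi)X\rangle>\xi$, replace $\Phi$ by $\sqrt{1-s}\,\Phi\cup\sqrt s\,\Phi'$ with $s=\lambda\xi/2$, and return to line 1.
3. Apply Theorem 2 on the right to $\mathsf L_\Phi^{1/2}H$ with accuracy $\xi^2$ to obtain $\Psi$.

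*Output:* the pair $(\Phi,\Psi)$ with the largest ratio.

**Theorem 3 (Recovering the square).** Given any nonzero $H\succeq0$ and $\varepsilon\in(0,1)$, one can find in time $d^{O(1/\varepsilon^4)}$ frames $\Phi,\Psi$ and orthogonal matrices $U,V$ with

$$\rho(H;\Phi,\Psi)\ge\rho_{\rm fr}(H)^2-\varepsilon,\qquad \rho_{\rm diag}(H^{V\otimes U})\ge\tfrac13\,\rho_\star(H)^2-\varepsilon .$$

Lines 1 and 2 are a vertex-direction method from optimal experimental design (Fedorov, 1972). The form of the guarantee recalls the bound of Barnum & Knill (2002), by which the pretty good measurement attains the square of the optimal success probability.

**Observation 2:** A dimension-free amount of concentration can be found whenever a dimension-free amount exists, with no Kronecker, alignment, or eigengap assumption.

### 4.3 THE SQUARE IS OPTIMAL

**Theorem 4 (Hardness beyond the square).** Fix $\varepsilon>0$. The following statements hold even for realizable $H$.

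(1) For every $\tau\in(0,1/2)$, it is NP-hard to distinguish $\rho_\star(H)\ge\tau$ from $\rho_{\rm fr}(H)\le2\tau^2+\varepsilon$.

(2) Assume UGC. For every $\tau\in(0,1/\sqrt2)$, it is NP-hard to distinguish $\rho_\star(H)\ge\tau$ from $\rho_{\rm fr}(H)\le\tau^2+\varepsilon$.

The ratio of a proposed pair can be evaluated in polynomial time. A rule that exceeded these bounds would thus distinguish the two cases, which gives the last two columns of Table 1. Letting $\tau$ be small shows that $\rho_\star$ is NP-hard to approximate within any constant factor. A proof of UGC has been announced (OpenAI, 2026). We keep the conjecture as a hypothesis and do not rely on that preprint.

The reduction attaches a family of projections to each subset of a label set. Families of intersecting subsets commute, while families of disjoint subsets are nearly orthogonal. Choosing one label diagonalizes every family whose subset contains it, which is a fraction $\delta$ of the total weight. If the two sides choose matching labels, they capture a fraction $\delta$ of $\|H\|_F^2$. Unrelated labels capture $\delta^2$. The main work is to show that, without matching labels, no pair of frames does appreciably better.

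The use of biased subsets and juntas follows Dinur & Safra (2005) and Khot & Regev (2008). Anticommuting matrices appear in a hardness proof of Briët et al. (2015). Our Lemma 1 adapts the Hoffman–Lovász eigenvalue argument, which Hastings & O'Donnell (2022) apply to anticommuting observables.

**Observation 3:** Coordinating the input and output rotations costs a square in the worst case. For frames and $\tau<1/\sqrt2$, the threshold under UGC is exactly $\tau^2$.

## 5 CONCLUSION

We determined, up to an absolute constant, how much GN diagonal concentration an efficient basis rule can guarantee relative to the best product basis. For frames, we also determined the constant under UGC.

These are worst-case statements about the ratio. They do not show that trained networks produce hard instances, and they are not convergence guarantees. Algorithm 1 has a large exponent and is not a practical training method. Two questions remain open: the exact constant for orthogonal bases, which lies in $[1/3,1]$ under UGC, and the threshold for $\tau>1/\sqrt2$.

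## AI USE STATEMENT

The results, proofs, and text were produced by a language model. They have not been independently refereed or formally verified. The paper reports no experiments.

## A MORE PRELIMINARIES

We use three published results.

**Fact 1 (Lieb's theorem for Gaussian series; Tropp, 2012).** For symmetric matrices $Y,B_1,\dots,B_K$ and independent standard normal variables $g_k$,

$$\mathbb E\,\mathrm{tr}\exp\Big(Y+\sum_kg_kB_k\Big)\le\mathrm{tr}\exp\Big(Y+\tfrac12\sum_kB_k^2\Big).$$

Let $\mu_p$ be the law of a subset of $[q]$ that contains each element independently with probability $p$. Write $\mu_p(f)$ for the mean of $f$. For a Boolean function $f$, let $I_p(f)$ be the expected number of coordinates whose flip changes $f$. A *$J$-junta* is a function of at most $J$ coordinates.

**Fact 2 (Margulis–Russo formula and the junta theorem of Friedgut, 1998; see O'Donnell, 2014, Chapters 8 and 10).** If $f$ is Boolean and increasing, then $\frac{d}{dp}\mu_p(f)=I_p(f)$. Moreover, for all $\delta,\xi,K>0$ there is a number $J$, independent of $q$, with the following property. If $p\in[\delta,1/2]$ and $f$ is Boolean with $I_p(f)\le K$, then some Boolean $J$-junta $h$ satisfies $\mu_p(|f-h|)\le\xi$.

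A *unique game* consists of disjoint vertex sets $\mathcal A,\mathcal B$ and an explicit distribution over triples $(a,b,\pi)$. Here $a\in\mathcal A$, $b\in\mathcal B$, and $\pi$ is a permutation of $[q]$. Its value is the maximum of $\Pr[\pi(\ell(a))=\ell(b)]$ over labelings $\ell:\mathcal A\cup\mathcal B\to[q]$.

**Fact 3 (Consequence of the 2-to-2 Games Theorem; Khot et al., 2023).** Let $c=1/2$. For every $\zeta>0$ there is a $q$ for which it is NP-hard to distinguish value at least $c-\zeta$ from value at most $\zeta$.

UGC (Khot, 2002) is the same assertion with $c=1$.

## B PROOFS OF MAIN-TEXT RESULTS

### B.1 Proof of Proposition 1

Let $f_1,\dots,f_n$ be the columns of a normalized Hadamard matrix. Let $T$ be diagonal with distinct entries in $[1,2]$, and set

$$H=\sum_if_if_i^\top\otimes f_if_i^\top+\tfrac1n\,T\otimes T .$$

This matrix is realizable and positive definite, and $\|H\|_F\ge\sqrt n$. The first term is diagonal in the Hadamard product basis, and the second has Frobenius norm at most $4$. Hence $\rho_\star^2\ge1-16/n$.

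For every positive diagonal matrix $\Lambda$,

$$\mathbb E[G\Lambda G^\top]=\mathbb E[G^\top\Lambda G]=\frac{\mathrm{tr}\,\Lambda}{n}I+\frac{\mathrm{tr}(T\Lambda)}{n}T .$$

This is positive and diagonal with distinct entries. By induction, every Gram rule returns the ambient basis, up to signs and order. Each of the $n^2$ ambient diagonal entries of $H$ is at most $5/n$, so the ratio is at most $5/\sqrt n$. □

### B.2 Proof of Theorem 1

Normalize $\|H\|_F=1$. For $\psi\in\Psi$, define

$$B_\psi=(\psi\otimes I)^\top H(\psi\otimes I)/|\psi|\succeq0,\qquad z(u)=(u^\top B_\psi u)_{\psi\in\Psi}.$$

With $z_\phi=z(\phi/|\phi|)$, we have

$$\rho^2:=\rho(H;\Phi,\Psi)^2=\sum_\phi|\phi|^2|z_\phi|^2 .$$

We use the sequential sampler for projection determinantal processes (Hough et al., 2006) and keep its Gram–Schmidt vectors. Start with $\Pi_0=I$. At step $j=0,\dots,m-1$, draw $\phi_j=\phi$ with probability $|\Pi_j\phi|^2/(m-j)$, and set

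$$u_j=\Pi_j\phi_j/|\Pi_j\phi_j|,\qquad \Pi_{j+1}=\Pi_j-u_ju_j^\top .$$

The vectors $u_j$ form an orthogonal matrix $U$. The frame identity gives $\mathbb E[u_ju_j^\top\mid\Pi_j]=\Pi_j/(m-j)$. Thus $\mathbb E\,\Pi_j=t_jI$ with $t_j=1-j/m$. It follows that $\Pr[\phi_j=\phi]=|\phi|^2/m$, and so $\mathbb E|z_{\phi_j}|^2=\rho^2/m$.

The entries of $z_\phi$ are nonnegative, so $C_\phi=\sum_\psi(z_\phi)_\psi B_\psi$ is positive semidefinite. Jensen's inequality gives

$$\mathbb E\langle z_{\phi_j},z(u_j)\rangle=\frac1{m-j}\sum_\phi\mathbb E\big[(\Pi_j\phi)^\top C_\phi(\Pi_j\phi)\big]\ge\frac{t_j^2}{m-j}\sum_\phi\phi^\top C_\phi\phi=\frac{t_j\rho^2}{m}.$$

By Cauchy–Schwarz, $\mathbb E|z(u_j)|^2\ge t_j^2\rho^2/m$. Summing over $j$ yields

$$\mathbb E\,\rho(H;U,\Psi)^2\ge\frac{\rho^2}{m^3}\sum_{l=1}^ml^2\ge\frac{\rho^2}3 .$$

Rounding $\Psi$ next, with $U$ fixed, gives $\mathbb E\,\rho(H;U,V)^2\ge\rho^2/9$. □

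### B.3 Proof of Theorem 2

The argument makes Sudakov's covering bound algorithmic. Related uses of nets appear in Alon et al. (2013) and Brandão & Harrow (2015).

Let $A_1,\dots,A_K$ be the symmetric parts of the $K=n^2$ blocks of $X$ of size $m\times m$. Put $S=\sum_kA_k^2$, so that $\mathrm{tr}\,S\le1$. For a unit vector $u$, put $z(u)=(u^\top A_ku)_k$. Then $|z(u)|^2\le u^\top Su\le1$.

A frame with unit directions $u_a$ and squared lengths $w_a$ has objective $\sum_aw_a|z(u_a)|^2$. It also satisfies

$$\sum_aw_a=m,\qquad\sum_aw_a\,u_a^\top Su_a\le1 . \tag{3}$$

By Carathéodory's theorem applied to the points $(uu^\top,|z(u)|^2)$, some optimal frame has at most $m^2$ vectors. Fix such a frame, and let $\theta=\varepsilon/3$.

**Step 1: Bound the Gaussian width.** For $R>0$, consider the compact convex set

$$\mathcal W_R=\big\{(\mathrm{tr}\,MA_k)_k:\ M\succeq0,\ \mathrm{tr}\,M=1,\ \mathrm{tr}\,MS\le R^2\big\}.$$

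For $z\in\mathcal W_R$, $\beta>0$, and $g\in\mathbb R^K$,

$$\beta\langle g,z\rangle\le\lambda_{\max}\Big(\beta\sum_kg_kA_k-\frac{\beta^2}2S\Big)+\frac{\beta^2R^2}2 .$$

For standard Gaussian $g$, Fact 1 and Jensen's inequality bound the expected eigenvalue by $\ln m$. Optimizing over $\beta$ gives

$$\mathbb E\sup_{z\in\mathcal W_R}\langle g,z\rangle\le R\sqrt{2\ln m}. \tag{4}$$

**Step 2: Guess a point by projecting noise.** Let $x=z(u)$, where $u^\top Su\le R^2$. Then $x\in\mathcal W_R$ and $|x|\le R$. Let $P$ be the Euclidean projection onto $\mathcal W_R$, and let $\sigma=\theta R/(2\sqrt{2\ln m})$.

For $y=x+\sigma g$, the optimality condition for the projection gives

$$|Py-x|^2\le\sigma\langle g,Py-x\rangle .$$

By (4), the expectation of the left side is at most $\theta R^2/2$. Hence the event $E=\{y:|Py-x|^2\le\theta R^2\}$ has probability at least $1/2$ under $N(x,\sigma^2I)$.

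The density of this law relative to $N(0,\sigma^2I)$ has second moment $\exp(|x|^2/\sigma^2)\le m^{8/\theta^2}$. By Cauchy–Schwarz,

$$\Pr_{y\sim N(0,\sigma^2I)}[E]\ge\tfrac14\,m^{-8/\theta^2}. \tag{5}$$

Sampling from this second law does not require knowing $x$.

For each $R^2\in\{1/m,2/m,\dots,(m+2)/m\}$ with $\mathcal W_R\neq\emptyset$, draw $\lceil4m^{8/\theta^2}\ln(100m^2)\rceil$ such samples. Collect their projections in a list $Z$. For each $a$, one of these radii satisfies $1/m\le R^2-u_a^\top Su_a\le2/m$. By (5) and a union bound, with probability at least $0.99$ every $a$ has some $z_a\in Z$ with

$$|z_a-z(u_a)|^2\le\theta\,(u_a^\top Su_a+2/m). \tag{6}$$

**Step 3: Assemble a frame.** Solve the semidefinite program

$$\max\Big\{\sum_{z\in Z}\mathrm{tr}\Big[M_z\Big(2\sum_kz_kA_k-|z|^2I\Big)\Big]:\ M_z\succeq0,\ \sum_{z\in Z}M_z=I\Big\}.$$

A term $w\,uu^\top$ of $M_z$, with $|u|=1$, contributes $w\big(|z(u)|^2-|z-z(u)|^2\big)$ to this objective. Assign each $w_au_au_a^\top$ to $M_{z_a}$. By (3) and (6), the value of the program is at least the optimal frame objective minus $3\theta$.

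Conversely, eigendecompositions of the matrices $M_z$ produce a frame whose objective is at least the value of the program. All steps take time $d^{O(1/\varepsilon^2)}$. □

### B.4 Proof of Theorem 3

Normalize $\|H\|_F=1$, and run Algorithm 1 with $1/\xi=\lceil6/\varepsilon\rceil$. Amplify the calls to Theorem 2 so that they all succeed with probability at least $0.995$.

**Step 1: The inner loop terminates.** Define

$$F(\mathsf L)=\lambda^2\langle H,(\lambda+\mathsf L)^{-1}H\rangle\in[0,\lambda].$$

Let $\Delta=\mathsf L_{\Phi'}-\mathsf L_\Phi$, which has operator norm at most one. For $s\in[0,1]$, put $\mathsf L_s=\mathsf L_\Phi+s\Delta$ and $X_s=\lambda(\lambda+\mathsf L_s)^{-1}H$. Then $\|X_s\|_F\le1$, and

$$\frac{d}{ds}F(\mathsf L_s)=-\langle X_s,\Delta X_s\rangle,\qquad \frac{d^2}{ds^2}F(\mathsf L_s)=2\langle\Delta X_s,(\lambda+\mathsf L_s)^{-1}\Delta X_s\rangle\le\frac2\lambda .$$

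An update with $s=\lambda\xi/2$ therefore lowers $F$ by at least $s\xi-s^2/\lambda=\lambda\xi^2/4$. There are at most $4/\xi^2$ updates for each $\tau$, which gives the stated running time.

**Step 2: No left frame captures much of $X$.** Write $\mathsf L=\mathsf L_\Phi$ at termination. Let $(\Phi_*,\Psi_*)$ attain $\rho_{\rm fr}$, with operators $\mathsf L_*$ and $\mathsf R_*$. Theorem 2 and the stopping rule give

$$\langle X,\mathsf L_*X\rangle\le\langle X,\mathsf LX\rangle+2\xi\le\frac\lambda4+2\xi . \tag{7}$$

The last inequality uses $\lambda^2t/(\lambda+t)^2\le\lambda/4$ on the spectrum of $\mathsf L$.

**Step 3: The chosen frame controls the remainder.** We have $H-X=\mathsf L(\lambda+\mathsf L)^{-1}H$, and $t^2/(\lambda+t)^2\le t/(4\lambda)$ for $t\ge0$. Since $\mathsf R_*\succeq0$ commutes with $\mathsf L$,

$$\langle H-X,\mathsf R_*(H-X)\rangle\le\frac{\langle H,\mathsf L\mathsf R_*H\rangle}{4\lambda}=\frac{\rho(H;\Phi,\Psi_*)^2}{4\lambda}. \tag{8}$$

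**Step 4: Combine the bounds.** The map $Y\mapsto\langle Y,\mathsf L_*\mathsf R_*Y\rangle^{1/2}$ is a seminorm. Its operator $\mathsf L_*\mathsf R_*$ is dominated by both $\mathsf L_*$ and $\mathsf R_*$. Apply the triangle inequality to $H=X+(H-X)$, and use (7), (8), and $\lambda=\tau^2$:

$$\rho_{\rm fr}\le\sqrt{\frac{\tau^2}4+2\xi}+\frac{\rho(H;\Phi,\Psi_*)}{2\tau}\le\frac\tau2+\frac{2\xi}\tau+\frac{\rho(H;\Phi,\Psi_*)}{2\tau}.$$

Rearranging gives

$$\rho(H;\Phi,\Psi_*)\ge\rho_{\rm fr}^2-(\rho_{\rm fr}-\tau)^2-4\xi .$$

Some grid value satisfies $|\rho_{\rm fr}-\tau|\le\xi$. By (2), line 3 loses at most $\xi^2$ in the squared ratio, and hence at most $\xi$ in the ratio. The output therefore has ratio at least $\rho_{\rm fr}^2-6\xi$.

Finally, round both frames by Theorem 1. A random variable in $[0,1]$ is at least its mean minus $\xi^2$ with probability at least $\xi^2$. So with probability at least $0.995$, the best of $O(\xi^{-2})$ roundings has ratio at least

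$$\tfrac13\rho(H;\Phi,\Psi)-\xi\ge\tfrac13\rho_\star^2-3\xi .$$

□

### B.5 Proof of Theorem 4

We first construct the projections used in the reduction and prove two lemmas.

**Projections indexed by subsets.** Order the set $\mathcal X$ of all subsets of $[q]$, and take one tensor factor $\mathbb R^2$ for each subset. For $x\in\mathcal X$, define $P_x$ factor by factor:

- on factor $x$, it is $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$;
- on each earlier factor $y$ with $y\cap x=\emptyset$, it is $\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right)$;
- on all other factors, it is the identity.

Each $P_x$ is a real symmetric involution of trace zero. For $x\ne y$, the product $P_xP_y$ has trace zero. The two matrices anticommute if $x\cap y=\emptyset$ and commute otherwise.

For an integer $k\geq1$ and $r=2^k$, identify $[r]$ with $\{\pm1\}^k$. Define

$$p_{x,i}=\bigotimes_{l=1}^k\frac{I+i_lP_x}2,\qquad\bar p_{x,i}=p_{x,i}-\frac Ir ,$$

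and let $N$ be the order of these matrices. For each $x$, the $p_{x,i}$ are mutually orthogonal projections of rank $N/r$ that sum to $I$. They have three further properties.

(P1) If $x\cap y\ne\emptyset$, then $p_{x,i}$ and $p_{y,j}$ commute.

(P2) If $x\ne y$ and $x\cap y=\emptyset$, then $\|p_{x,i}p_{y,j}\|_2=r^{-1/2}$.

(P3) $\langle\bar p_{x,i},\bar p_{y,j}\rangle=\mathbf 1_{x=y}\,\frac Nr\big(\mathbf 1_{i=j}-\frac1r\big)$.

For (P2), the eigenprojections $p,p'$ of two anticommuting involutions satisfy $pp'p=p/2$, and the operator norm is multiplicative over the $k$ factors. Property (P3) follows from the trace identities above.

**Lemma 1.** For a unit vector $u\in\mathbb R^N$, define

$$f_u(x)=\max\{|p_{y,i}u|^2:\ \emptyset\ne y\subseteq x,\ i\in[r]\},\qquad f_u(\emptyset)=0 .$$

Then $f_u$ is increasing, takes values in $[0,1]$, and satisfies $\mu_p(f_u)\le p+r^{-1/4}$ for all $0<p\le1/2$.

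*Proof.* Only the last claim needs an argument. Let $F(x)=p_{y,i}u$ for a maximizing pair $(y,i)$, and let $F(\emptyset)=0$. Then

$$\langle F(x),u\rangle=|F(x)|^2=f_u(x).$$

Draw disjoint sets $x,x'$ by placing each element independently in $x$, in $x'$, or in neither, with probabilities $p$, $p$, and $1-2p$. Both sets have law $\mu_p$. By (P2), $\langle F(x),F(x')\rangle\le r^{-1/2}$.

The two membership indicators of an element have correlation $-p/(1-p)$. In the $p$-biased Fourier basis, the coupling therefore has eigenvalues $(-p/(1-p))^j\ge-p/(1-p)$. Applying this to each coordinate of $F$ gives

$$r^{-1/2}\ge\mathbb E\langle F(x),F(x')\rangle\ge|\mathbb EF|^2-\frac p{1-p}\Big(\mathbb E|F|^2-|\mathbb EF|^2\Big).$$

Let $M=\mu_p(f_u)$. Then $\mathbb E|F|^2=M$ and $|\mathbb EF|\ge\langle\mathbb EF,u\rangle=M$. Hence $M^2\le pM+r^{-1/2}$, which implies $M\le p+r^{-1/4}$. □

The next lemma is a real-valued form of the junta argument of Dinur & Safra (2005).

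**Lemma 2.** Let $0<\delta<\delta+\xi\le1/2$, with $1/\xi$ an integer. There is a number $J=J(\delta,\xi)$ such that every increasing $f:\mathcal X\to[0,1]$ admits a $J$-junta $h:\mathcal X\to[0,1]$ with

$$\mu_\delta\big((f-h)_+\big)\le2\xi,\qquad\mu_\delta(h)\le\mu_{\delta+\xi}(f)+\xi .$$

*Proof.* Suppose first that $f$ is Boolean. By the mean value theorem and Fact 2, some $p\in[\delta,\delta+\xi]$ has $I_p(f)\le1/\xi$. Hence some Boolean junta $h_0$, of size depending only on $\delta$ and $\xi$, has $\mu_p(|f-h_0|)\le\xi$.

Set $h(x)=\mathbb E_y\,h_0(x\cup y)$, where $y\sim\mu_{(p-\delta)/(1-\delta)}$. This is a junta on the same coordinates. If $x\sim\mu_\delta$, then $x\cup y\sim\mu_p$. Since $f(x)\le f(x\cup y)$, we obtain $\mu_\delta((f-h)_+)\le\xi$. Also, $\mu_\delta(h)=\mu_p(h_0)\le\mu_{\delta+\xi}(f)+\xi$.

For general $f$, the average of the Boolean functions $\mathbf 1[f\ge j\xi]$, for $j=1,\dots,1/\xi$, lies between $f-\xi$ and $f$. Take $h$ to be the average of their juntas. □

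*Proof of Theorem 4.* We proceed in six steps.

**Step 1: Choose the constants.** Let $c=1/2$ in part (1) and $c=1$ in part (2). Choose $\delta$ with

$$\tau^2/c<\delta<\min\{1/2,\ \tau^2/c+\varepsilon\}.$$

Let $\xi$ be small, with $1/\xi$ an integer, and take $J$ from Lemma 2. Choose $\zeta\le\xi/J^2$ such that $(1-\delta)^{1/\zeta}\le\xi$. Take $q$ from Fact 3 or from UGC. Choose $r=2^k$ so large that

$$4^q/(r-1)\le\xi^2,\qquad r^{-1/4}\le\xi,\qquad (r/(r-1))^2\le1+\xi .$$

Let $\mathcal G$ be the set of families $\sigma=(\sigma_{xy})_{x,y\in\mathcal X}$ of permutations of $[r]$. Put $\kappa=\xi/(2r^34^q|\mathcal G|)$. We need a table $\Sigma:[\Gamma]^2\to\mathcal G$ such that

$$\Big|\mathbb E_{\gamma,\gamma'}\Big[\Big(\mathbf 1_{\Sigma(\gamma,\gamma')=\sigma}-\frac1{|\mathcal G|}\Big)\chi(\gamma)\chi'(\gamma')\Big]\Big|\le\kappa \tag{9}$$

for all $\sigma\in\mathcal G$ and all $\chi,\chi':[\Gamma]\to[-1,1]$. Here $\gamma,\gamma'$ are independent and uniform. Such a table is a two-source extractor (Chor & Goldreich, 1988).

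By bilinearity, it suffices to check (9) for sign-valued $\chi,\chi'$. By Hoeffding's inequality, a random table fails with probability at most $2|\mathcal G|4^\Gamma e^{-2\kappa^2\Gamma^2}$. This is below one for large $\Gamma$, so we may fix a valid table. None of these choices depends on the size of the game.

**Step 2: Construct the curvature.** Draw a constraint $(a,b,\pi)$ of the game and, independently, $x\sim\mu_\delta$. Put $y=\pi(x)$, which also has law $\mu_\delta$. Let $\omega_{ab}(x,y)$ be the probability of $(a,b,x,y)$.

Let $\mathbb R^m$ be a direct sum of copies of $\mathbb R^N$ indexed by $\alpha=(a,\gamma)\in\mathcal A\times[\Gamma]$. Define $\mathbb R^n$ in the same way, with indices $\beta=(b,\gamma')\in\mathcal B\times[\Gamma]$. Let $H$ be block diagonal over the pairs $(\alpha,\beta)$, with blocks

$$H_{\alpha\beta}=\sum_{x,y}\sqrt{\omega_{ab}(x,y)}\ \sum_{i=1}^rp_{y,\sigma_{xy}(i)}\otimes p_{x,i},\qquad\sigma=\Sigma(\gamma,\gamma').$$

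Each projection is the sum of the outer products of its columns. Hence $H$ is realizable with polynomially many terms. Replacing the coefficients by nearby squares of rationals makes the data rational and changes every ratio by at most $\xi$.

Define $\bar H$ by the same formula with $\bar p$ in place of $p$. By (P3), its terms indexed by $(\alpha,\beta,x,y)$ are mutually orthogonal. Their squared norms are $\omega_{ab}(x,y)N^2(r-1)/r^2$. Therefore

$$\|\bar H\|_F^2=\Gamma^2N^2(r-1)/r^2. \tag{10}$$

The blocks of $H-\bar H$ are $r^{-1}\sum_{x,y}\sqrt{\omega_{ab}(x,y)}\,I$. By Cauchy–Schwarz,

$$\sum_{a,b}\Big(\sum_{x,y}\sqrt{\omega_{ab}(x,y)}\Big)^2\le4^q. \tag{11}$$

Thus $\|H-\bar H\|_F\le\xi\|\bar H\|_F$. Formula (2) defines the ratio for any nonzero matrix. For every pair of frames, the ratios of $H$ and $\bar H$ differ by at most $2\xi$, so it suffices to analyze $\bar H$.

**Step 3: A good labeling gives a good basis.** Suppose a labeling $\ell$ has value at least $c-\zeta$. By (P1), the projections $p_{x,i}$ with $\ell(a)\in x$ commute. Use a common orthonormal eigenbasis for them in every block $(a,\gamma)$, and do the same on the right.

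Every term of $\bar H$ with $\ell(a)\in x$ and $\ell(b)\in y$ is diagonal in this product basis. The sum of these terms is orthogonal to the rest of $\bar H$, so its norm is a lower bound on the norm of the diagonal. Consequently,

$$\rho_\star(\bar H)^2\ge\Pr[\ell(a)\in x,\ \ell(b)\in\pi(x)]\ge(c-\zeta)\,\delta . \tag{12}$$

**Step 4: Reduce arbitrary frames to increasing functions.** Fix frames $\Phi,\Psi$. They need not respect the blocks. Write $\phi_\alpha$ for the component of $\phi$ in block $\alpha$. Since $\sum_\phi|\phi_\alpha|^2=N$, placing mass $|\phi_\alpha|^2/N$ on $\phi_\alpha/|\phi_\alpha|$ defines a probability distribution $\nu_\alpha$ on unit vectors. Define $\nu_\beta$ from $\Psi$ in the same way.

Expand $(\psi\otimes\phi)^\top\bar H(\psi\otimes\phi)$ over the blocks. Apply Cauchy–Schwarz with the weights $|\phi_\alpha|^2|\psi_\beta|^2$, whose sum is $|\phi|^2|\psi|^2$. Summing over the frames gives

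$$\langle\bar H,\mathsf L_\Phi\mathsf R_\Psi\bar H\rangle\le N^2\sum_{\alpha,\beta}\mathbb E_{u\sim\nu_\alpha,\,v\sim\nu_\beta}\Big[\big((v\otimes u)^\top\bar H_{\alpha\beta}(v\otimes u)\big)^2\Big]. \tag{13}$$

Define $s_x(u)=(u^\top\bar p_{x,i}u)_{i\in[r]}$. Its entries lie in $[-1,1]$ and sum to zero. The quadratic form in (13) equals

$$\sum_{x,y}\sqrt{\omega_{ab}(x,y)}\ \sum_is_x(u)_i\,s_y(v)_{\sigma_{xy}(i)}. \tag{14}$$

Fix $a$, $b$, and $\sigma$. Square (14) and average over $u$ and $v$. The result is a linear combination of products $\chi(\gamma)\chi'(\gamma')$ with factors in $[-1,1]$. By (11), the coefficients sum to at most $r^24^q$ over all $a,b$.

We may therefore replace $\Sigma(\gamma,\gamma')$ by an independent uniform $\sigma\in\mathcal G$. By (9), this changes the right side of (13) by at most $N^2\Gamma^2|\mathcal G|\kappa r^24^q$. By (10) and the choice of $\kappa$, this error is at most $\xi\|\bar H\|_F^2$.

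For a uniform permutation $\sigma_0$ of $[r]$ and vectors $s,t$ whose entries sum to zero,

$$\mathbb E\sum_is_it_{\sigma_0(i)}=0,\qquad\mathbb E\Big(\sum_is_it_{\sigma_0(i)}\Big)^2=\frac{|s|^2|t|^2}{r-1}.$$

The permutations $\sigma_{xy}$ are now independent, so the cross terms between different pairs $(x,y)$ vanish. Moreover, for $x\ne\emptyset$,

$$|s_x(u)|^2\le\sum_i(u^\top p_{x,i}u)^2\le\max_i\,u^\top p_{x,i}u\le f_u(x),$$

and $|s_\emptyset(u)|^2\le1$. Define $f_a=\mathbb E_\gamma\mathbb E_{u\sim\nu_{(a,\gamma)}}f_u$, and define $f_b$ likewise. Dividing (13) by (10) gives

$$\rho(\bar H;\Phi,\Psi)^2\le(1+\xi)\Big(\mathbb E\big[f_a(x)f_b(\pi(x))\big]+(1-\delta)^q\Big)+\xi . \tag{15}$$

**Step 5: Bound the ratio when the game has small value.** Suppose the value is at most $\zeta$. A random labeling has expected value $1/q$, so $q\ge1/\zeta$ and $(1-\delta)^q\le\xi$.

By Lemma 1, each $f_a$ is increasing, takes values in $[0,1]$, and has $\mu_{\delta+\xi}(f_a)\le\delta+2\xi$. Lemma 2 gives a junta $h_a$ on a set $T_a$ with $1\le|T_a|\le J$, such that

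$$\mu_\delta\big((f_a-h_a)_+\big)\le2\xi,\qquad\mu_\delta(h_a)\le\delta+3\xi .$$

Define $h_b$ and $T_b$ in the same way.

Label each vertex by an independent uniform element of its set. This satisfies any constraint with $\pi(T_a)\cap T_b\ne\emptyset$ with probability at least $J^{-2}$. Such constraints therefore have total probability at most $J^2\zeta\le\xi$. For every other constraint, $h_a(x)$ and $h_b(\pi(x))$ depend on disjoint coordinates of $x$, so they are independent.

Numbers in $[0,1]$ satisfy $ff'\le hh'+(f-h)_++(f'-h')_+$. It follows that

$$\mathbb E\big[f_a(x)f_b(\pi(x))\big]\le(\delta+3\xi)^2+5\xi .$$

Substituting into (15) gives, with an absolute implied constant,

$$\rho_{\rm fr}(\bar H)^2\le\delta^2+O(\xi). \tag{16}$$

**Step 6: Compare the two cases.** We chose $\delta$ so that $c\delta>\tau^2$ and $\delta<\tau^2/c+\varepsilon$. Take $\xi$ sufficiently small. If the game has value at least $c-\zeta$, then (12) gives $\rho_\star(H)\ge\tau$. If it has value at most $\zeta$, then (16) gives $\rho_{\rm fr}(H)\le\tau^2/c+\varepsilon$. The reduction is deterministic and runs in polynomial time, which proves both parts. □
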